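# Approximating Priority k-Histograms: Exponent 3/2 in the Plane and Θ(√d) in Fixed Dimension d, Unless P = NP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A priority $k$-histogram over $[n]^d$ is a list of $k$ possibly overlapping boxes with values. Each point takes the value of the first box that contains it. Suppose that an array, or a distribution, has such a representation. We ask how many boxes an efficient algorithm needs to represent it, when $d$ is fixed.

We give a polynomial-time algorithm that uses $O(k^{3/2})$ boxes in the plane and $O(k^{2\sqrt d})$ boxes in dimension $d$. We prove that using $k^{3/2-\delta}$ boxes in the plane is NP-hard for every $\delta>0$, as is using $k^{\sqrt d/150}$ boxes for large $d$. The hard inputs are completely specified 0/1 arrays. In particular, the exponent of the $O(\mathrm{OPT}^{1/2})$-approximation known since 2007 for rectangle rule lists and access control lists is optimal unless P = NP.

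The same exponents govern learning and gap testing of priority histogram distributions from samples in the $\ell_2$ distance, unless NP ⊆ BPP.

## 1. INTRODUCTION

A histogram is useful only if a small one can be found. Indyk, Levi and Rubinfeld [ILR12] showed that for a single attribute this can be done from a small sample. Their algorithm repeatedly lays a new interval over the current approximation, so its output is a *priority* histogram. They compare it with the best histogram made of $k$ disjoint intervals. On a line little is lost in this comparison, since overlap saves at most a factor of about two.

With several attributes overlap matters much more. In $d$ dimensions, $k$ overlapping boxes can describe data for which $\Omega(k^d)$ disjoint boxes are necessary. An algorithm that competes only with disjoint boxes may miss nearly all of this saving. We determine how much of it can be recovered in polynomial time.

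### 1.1 Histogram taxonomy

A *box* is a product of $d$ intervals of $[n]$. We use three classes of histograms.

1. *Tiling histograms:* the boxes partition the domain, and each has a value.
2. *Priority histograms:* the boxes may overlap and are listed by decreasing priority. A point gets the value of the first box containing it, or 0 if there is none. In the plane these are also called *rectangle rule lists*.
3. *Dyadic priority histograms:* every side is a dyadic interval, that is, the set of binary addresses with a given prefix. With $d=2$ and values 0 and 1, these are two-field *access control lists*.

A $k$-histogram has at most $k$ boxes.

### 1.2 Results

The dimension $d$ is fixed throughout, and constants may depend on it. Let $e(d)$ be the infimum of all $\beta$ for which some polynomial-time algorithm, given an array that is a priority $k$-histogram, represents it exactly with $O(k^\beta)$ boxes. We prove that if P ≠ NP, then

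$$e(2)=\frac32\qquad\text{and}\qquad \frac{\sqrt d}{150}\le e(d)\le 2\sqrt d .$$

In Section 3 we give an algorithm that uses $O(k^\alpha)$ boxes, where $\alpha=(d+j^2)/(j+1)$ for any integer $1\le j\le d$. This gives $\alpha=3/2$ in the plane, and $\alpha\le2\sqrt d$ for $j=\lfloor\sqrt d\rfloor$. From samples, in time polynomial in $k$, $1/\epsilon$ and $\log n$, it learns a priority $k$-histogram distribution to $\ell_2$ error $\epsilon$ with that many boxes. It also distinguishes such distributions from those that are $\epsilon$-far in $\ell_2$ from all priority $O(k^\alpha)$-histograms.

In Section 4 we prove the lower bounds, which are our main results. For every $\delta>0$ it is NP-hard to tell whether an $n\times n$ 0/1 array needs at most $n^{1+\delta}$ rectangles or more than $n^{3/2-\delta}$. For every $d>150^2$ it is NP-hard to tell whether a 0/1 array needs at most $k$ boxes or more than $k^{\sqrt d/150}$. Thus, unless P = NP, no single power of $k$ suffices in all dimensions. Both bounds extend to learners and testers that run in time polynomial in $k$, $n$ and $1/\epsilon$, unless NP ⊆ BPP.

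We have not optimized the constant 150, and the exact value of $e(d)$ for $d\ge3$ remains open. The lower bounds for sampling use inverse-polynomial $\epsilon$.

### 1.3 Related Work

The greedy method of [ILR12] comes from the multidimensional streaming algorithm of Thaper et al. [TGIK02]. Acharya et al. [ADH+15] obtained sample-optimal algorithms on the line. Diakonikolas, Li and Schmidt [DLS18] gave fast multidimensional learners whose benchmark is a tiling histogram.

The closest work is that of Applegate et al. [ACJ+07]. They proved that exact minimization of rectangle rule lists is NP-hard. For rule lists and access control lists they gave approximation ratio $O(\mathrm{OPT}^{1/2})$, together with a bound in terms of the input size. The planar exponent $3/2$ for explicit inputs is therefore theirs. We know of no published hardness of approximation for these problems. Hardness results for short decision lists, such as [HJLT96], concern labeled examples in unbounded dimension, where the values at all other points are free. Here every value is prescribed.

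Our algorithm combines the greedy rule of Rivest [Riv87] with an extension of the partition of Overmars and Yap [OY91]. Bshouty [Bsh96] used a similar balance between a tree and decision lists at its leaves to learn DNF formulas.

Our reductions start from the problem of satisfying a monotone circuit with few true inputs [ABMP01]. This problem is NP-hard to approximate within almost-polynomial factors [DS04]. Polynomial factors were ruled out under an average-case conjecture [CNW16]; see also [CMV23]. We need a polynomial gap from NP-hardness, and we prove it in Lemma 2. The proof borrows the encoding of witnesses by expanding graphs from Umans [Uma99], and a conjunction over hash functions from Marx [Mar13]. The argument in Section 4.2 is in the spirit of resolution width lower bounds for ordering principles [BG01, AM20].

## 2. PRELIMINARIES

For $f:[n]^d\to[0,1]$, let $\mathrm{opt}_k(f)$ be the minimum of $\|f-H\|_2^2$ over priority $k$-histograms $H$. A box $B$ that meets a box $T$ *restricts coordinate $i$ of $T$* if the $i$th side of $B$ does not contain that of $T$.

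It is convenient to describe a representation of a 0/1 array $P$ by *erasing*. A box may be erased when all of its remaining cells have the same color. A sequence of $k$ erasures that removes every cell is a priority $k$-histogram for $P$.

A histogram *confuses* $P$ if it takes the same value on some 0-cell and some 1-cell.

LEMMA 1. *Let $W$ be a set of cells containing both colors. If every box of $H$ that meets $W$ contains cells of $W$ of both colors, then $H$ confuses $P$.*

PROOF. If no box meets $W$, then $H$ vanishes on $W$. Otherwise $H$ is constant on $B\cap W$, where $B$ is the first box that meets $W$. □

We often repeat an array periodically, $s_i$ times along axis $i$, and call the copies *tiles*. A box that restricts only the coordinates in a set $J$ lifts to $\prod_{i\in J}s_i$ boxes of the repeated array, and erasing sequences lift accordingly. Conversely, a box of the repeated array restricts coordinate $i$ of a tile only if an endpoint of its $i$th side lies in the tile's $i$th side.

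Monotone circuits have AND and OR gates of fan-in two and no constants. Inputs count as gates, and the output gate is not an input. We identify an assignment with its set of true inputs.

FACT 1 ([GUV09]). *For every fixed $\gamma>0$ and all $L\le2^\ell$ there is a map $\Gamma:\{0,1\}^\ell\times[D]\to[M]$, computable in time $\mathrm{poly}(\ell)$, with $D\le\mathrm{poly}(\ell)$ and $M\le D^2L^{1+\gamma}$, such that any $L$ strings have at least $DL/2$ neighbors in total. The polynomials depend only on $\gamma$.*

LEMMA 2. *Fix an integer $h\ge2$. Given a 3-CNF formula $\varphi$ on $\ell$ variables, with $\ell$ large, one can compute in polynomial time an integer $K\ge\ell$ and a monotone circuit $C$ with at most $K^7$ gates and $M$ inputs, where $K\le M\le K^{1+1/h}$, such that:*

1. *if $\varphi$ is satisfiable, then $C$ accepts a set of size at most $K^{1/h}$;*
2. *otherwise $C$ rejects every set of size less than $K$.*

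PROOF. Let $K=\ell^c$ for a large constant $c=c(h)$. Apply Fact 1 with $L=2K$ and $\gamma=1/(2h)$. Then $K\le M\le K^{1+1/h}$ and $\ell D\le K^{1/h}$. Write $\Gamma(v)$ for the neighborhood of a string $v$. A set $S$ with $|S|<K$ contains $\Gamma(v)$ for fewer than $2K$ strings $v$.

Choose a prime $q\in(2K^2\ell,4K^2\ell]$. For $\xi\in\mathbb F_q$ put $F_\xi(v)=\sum_{i=1}^\ell v_i\xi^i$. Two distinct strings collide for at most $\ell$ values of $\xi$. Hence on any set of at most $2K$ strings, some $F_\xi$ is injective.

A *register* is a vector of bits indexed by $[\ell]\times\{0,1\}$. Let $\langle v\rangle$ be the register whose bit $(i,b)$ is 1 exactly when $v_i=b$. Pushing negations to the inputs gives monotone circuits $E_{t,a}$ of size $\mathrm{poly}(\ell)$ with $E_{t,a}(\langle v\rangle)=[\Gamma(v,t)=a]$. We allow constants for the moment. Define

$$T(Z)=\bigwedge_{t\in[D]}\ \bigvee_{a\in[M]}\big([a\in S]\wedge E_{t,a}(Z)\big),$$

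so that $T(\langle v\rangle)=[\Gamma(v)\subseteq S]$. Let $Z^{i\leftarrow b}$ be $Z$ with bit $(i,b)$ set to the old bit $(i,0)$, and bit $(i,1-b)$ set to 0.

The circuit has registers $Z_{\xi,i,y}$ for $\xi,y\in\mathbb F_q$ and $0\le i\le\ell$. Initially $Z_{\xi,0,0}=\langle0^\ell\rangle$, and $Z_{\xi,0,y}$ is all zero for $y\neq0$. For $i\ge1$ set, bit by bit,

$$Z_{\xi,i,y}=\bigvee_{b\in\{0,1\}}\big(Y_b\wedge T(Y_b)\big),\qquad Y_b=(Z_{\xi,i-1,y-b\xi^i})^{i\leftarrow b}.$$

The output is $\bigwedge_\xi\bigvee_y\varphi(Z_{\xi,\ell,y})$, where each literal of $\varphi$ reads the corresponding register bit. The circuit is monotone and has size $q^2M\,\mathrm{poly}(\ell)\le K^6$.

Suppose that $w$ satisfies $\varphi$. Let $w^i$ be $w$ with all bits after the $i$th set to 0, and let $S=\bigcup_{i=1}^\ell\Gamma(w^i)$. By induction and monotonicity, $Z_{\xi,i,F_\xi(w^i)}\ge\langle w^i\rangle$ for all $\xi$ and $i$. So $S$ is accepted, and $|S|\le\ell D$.

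Suppose that $\varphi$ is unsatisfiable and $|S|<K$. Choose $\xi$ so that $F_\xi$ is injective on $V=\{0^\ell\}\cup\{v:\Gamma(v)\subseteq S\}$. By induction, each $Z_{\xi,i,y}$ is either all zero or equal to $\langle v\rangle$, where $v\in V$ has $F_\xi(v)=y$ and vanishes after position $i$. Indeed, only strings of $V$ pass the test $T$, and no two of them reach the same register. Hence $\varphi(Z_{\xi,\ell,y})=0$ for every $y$, and $S$ is rejected.

Finally, replace the constant 0 by the AND of all inputs and the constant 1 by their OR. This changes nothing when $0<|S|<M$, and the empty set is rejected. □

## 3. CONSTRUCTING A SMALL PRIORITY HISTOGRAM

Fix $1\le j\le d$ and let $\alpha=(d+j^2)/(j+1)$. The algorithm cuts the domain into regions in which every box of an optimal histogram restricts at most $j$ coordinates. Within one region there are few such boxes, so it can afford to use them all. A *guillotine partition* is one obtained by repeatedly cutting a box in two.

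**Algorithm 1:** Compress$(f,k,\eta)$

1. For each axis, split $[n]$ greedily from the left into maximal intervals $I$ such that averaging $f$ along this axis over $I$ changes it by at most $\eta$ in squared $\ell_2$ distance. Fail if some axis gets more than $2k+1$ intervals. Let $f'$ be the average of $f$ over each cell of the resulting grid.
2. Set $r=\lceil k^{1/(j+1)}\rceil$ and $w=\lceil\min(n,2k+1)/r\rceil$. A *region* is a grid-aligned box with at most $w$ grid intervals on each side. A *slice* of a region is obtained by restricting $j$ of its coordinates to one grid interval each.
3. Process each region separately. While some slice has a nonempty remainder on which $f'$ is within squared distance $8dk\eta$ of its mean, record the slice with that mean and remove it. The region is *good* if nothing remains.
4. By dynamic programming, find a guillotine partition of $[n]^d$ into at most $c_dr^d$ good regions, where $c_d$ is a sufficiently large constant. Fail if there is none. Otherwise return their slices, in the order recorded.

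THEOREM 1. *Algorithm 1 runs in time polynomial in $k$, $\log n$ and the encoding lengths of $\eta$ and of the nonzero entries of $f$. It succeeds if $\mathrm{opt}_k(f)\le\eta$. Whenever it succeeds, its output $H$ has $O(k^\alpha)$ boxes and satisfies $\|f-H\|_2^2\le O(k^{\alpha+1})\eta$. For $d=2$, $j=1$ and $k\le n^2$, the number of boxes is $O(\sqrt k\min(k,n))$.*

PROOF. The cost of an interval in Step 1 is monotone under inclusion and can be computed from the nonzero entries. So that step can use binary search. The later steps work on a grid with $O(k^d)$ cells.

The averaging operators of the $d$ axes are commuting orthogonal projections. If Step 1 succeeds, therefore,

$$\|f-f'\|_2^2\le d(2k+1)\eta. \tag{1}$$

A region has at most $\binom dj w^j$ slices. The output thus has $O(r^dw^j)$ boxes, which gives both size bounds. Each box contributes at most $8dk\eta$ to $\|f'-H\|_2^2$. Together with (1), this gives the error bound.

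Now let $H^*$ be a priority $k$-histogram with $\|f-H^*\|_2^2\le\eta$. Each axis splits into at most $2k+1$ intervals along which $H^*$ does not vary, so Step 1 succeeds. Choose a uniformly random representative in each grid interval, and give each grid cell the value of $H^*$ at its representative point. The result is a grid-aligned priority $k$-histogram whose expected squared distance from $f'$ is $\|f'-H^*\|_2^2\le8dk\eta$. Fix an outcome $G$ within this distance.

A region is good if every box of $G$ that meets it restricts at most $j$ of its coordinates. To see this, consider any nonempty remainder, and take the first box of $G$ that meets it, or the whole region if there is none. This box contains a slice with nonempty remainder on which $G$ is constant. So Step 3 can continue.

It remains to find $O(r^d)$ such regions. We cut along the axes in order. In a piece obtained after $i$ axes, the *degree* of a box of $G$ meeting the piece is the number of the first $i$ coordinates that it restricts. We maintain that no degree exceeds $j$, and that at most $3^ik/r^t$ boxes have degree $t$.

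Along the next axis, cut each piece as follows.

- Cut at both ends of every box of degree $j$. This takes $O(k/r^j)=O(r)$ cuts.
- For each $t<j$, make at most $r$ cuts so that each new piece has in its interior at most a $1/r$ fraction of the ends of the boxes of degree $t$.
- Cut after every $w$th grid interval.

No degree rises above $j$. In a new piece, the number of boxes of degree $t$ is at most $3^ik/r^t+2\cdot3^ik/r^t$. Each piece splits into $O(r)$ pieces, so we finish with $O(r^d)$ good regions. □

With $\eta=0$ the representation is exact, so $e(d)\le\alpha$. In the plane, trying $k=1,2,\ldots$ gives approximation ratio $O(\min(\mathrm{OPT}^{1/2},n^{1/2}))$.

### 3.1 Working from Samples

THEOREM 2. *Given samples from a distribution $p$ over $[n]^d$, each of the following can be done with probability at least $9/10$, in time polynomial in $k$, $1/\epsilon$ and $\log n$.*

1. *Output a priority $O(k^\alpha)$-histogram $H$ with $\|p-H\|_2^2\le O(k^{\alpha+1})\,\mathrm{opt}_k(p)+\epsilon^2$.*
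2. *Accept if $p$ is a priority $k$-histogram, and reject if $p$ is $\epsilon$-far in $\ell_2$ from every priority $c'_dk^\alpha$-histogram. Here $c'_d$ is a constant.*

PROOF. Let $f$ be the empirical distribution of $m=\Theta(k^{\alpha+1}/\epsilon^2)$ samples, with a large implied constant, and let $\eta_0=10/m$. Since $\mathrm E\|f-p\|_2^2\le1/m$, we have $\|f-p\|_2^2\le\eta_0$ with probability at least $9/10$. Assume this holds.

For the first task, run Algorithm 1 with $\eta=\eta_0,2\eta_0,4\eta_0,\ldots$ until it succeeds. It stops with $\eta\le\max(\eta_0,2\,\mathrm{opt}_k(f))\le4\,\mathrm{opt}_k(p)+4\eta_0$. For the second, run it with $\eta=\eta_0$ and accept if it succeeds. Both claims follow from Theorem 1 and the triangle inequality. □

## 4. TESTING WHETHER A SMALL PRIORITY HISTOGRAM EXISTS

We now show that the loss in Section 3 is necessary. Arrays are given by listing all of their entries.

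THEOREM 3. *For every fixed $\delta\in(0,1/4)$, it is NP-hard to distinguish the following cases for an $n\times n$ 0/1 array $P$:*

1. *$P$ is a dyadic priority $n^{1+\delta}$-histogram;*
2. *every priority $n^{3/2-\delta}$-histogram confuses $P$.*

THEOREM 4. *For every fixed $d>150^2$, it is NP-hard to distinguish the following cases, given $k$ and a 0/1 array $P$ over $[n]^d$:*

1. *$P$ is a priority $k$-histogram;*
2. *every priority $k^{\sqrt d/150}$-histogram confuses $P$.*

By Theorem 3, both exponents in the planar ratio $O(\min(\mathrm{OPT}^{1/2},n^{1/2}))$ are optimal unless P = NP. The hardness applies to rule lists and to access control lists alike.

COROLLARY 1. *Let $d=2$ and $1\le\beta<3/2$, or let $d>150^2$ and $\beta=\sqrt d/150$. Use either the $\ell_1$ or the $\ell_2$ distance. Unless NP ⊆ BPP, no sampling algorithm running in time polynomial in $k$, $n$ and $1/\epsilon$ does either of the following with probability $2/3$:*

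1. *learn every priority $k$-histogram distribution to distance $\epsilon$ by a priority $k^\beta$-histogram;*
2. *distinguish priority $k$-histogram distributions from distributions that are $\epsilon$-far from every priority $k^\beta$-histogram.*

PROOF. Let $p$ be uniform on the 1-cells of the hard array. In the plane take $k=\lfloor n^{1+\delta}\rfloor$ with $\delta$ small. We can sample from $p$ efficiently. A histogram that confuses $P$ differs from $p$ by at least $1/(2n^d)$ at some point. With $\epsilon=1/(3n^d)$, a tester therefore separates the two cases. So does a learner, since its output can be checked. □

In both proofs $h$ is a constant, and $K$, $M$ and $C$ come from Lemma 2. Implied constants may depend on $h$. An *address* is a sequence $u$ over $[M]$ of length at most $h$. We write $ua$ for its extension by a digit $a$. Both constructions simulate a tree of copies of $C$, one for each address of length less than $h$. Input $a$ of the copy at $u$ is supplied by the address $ua$.

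### 4.1 Lower Bound in the Plane

A *strip* is a rectangle that spans the array in at least one direction. Periodic repetition makes strips much cheaper than other rectangles. The main step is therefore a gap for the number of non-strips.

LEMMA 3. *From $\varphi$ one can compute in polynomial time an $m\times m$ 0/1 array, where $m$ is a power of two and $K^h\le m=O(K^{h+8})$, with the following properties.*

1. *If $\varphi$ is satisfiable, the array can be erased using its $2m$ rows and columns and $O(K^{15})$ other rectangles.*
2. *Otherwise, every priority histogram with fewer than $K^h/4$ non-strips confuses the array.*

The tree has more than $K^h$ gates, so in the first case we cannot afford even one rectangle per gate. We arrange that a gate costs rectangles only when it is used. Once the root has been evaluated, all unused gates can be erased by whole rows and columns.

PROOF. **Bands.** A *line* is a row or a column. A *band of thickness $t$* consists of $2t$ consecutive parallel lines, grouped into $t$ adjacent pairs. Each pair has one *low* line and one *high* line. A band has a *span* $[x,y]$: its low lines have height $x$ and its high lines have height $y$.

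Give the non-input gates $g$ of $C$ distinct positive even numbers $r_g=O(K^7)$ that decrease along wires. Let $R=\max_g r_g+2$. Order all addresses lexicographically, with each address before its extensions. Let $z_u$ be $4R$ times the position of $u$ in this order.

Each address $u$ with $|u|<h$ has the following bands, all of thickness $K^{h-|u|}$.

| Band | Direction | Span |
|---|---|---|
| non-input gate $g$ | rows | $z_u+[-r_g,\ r_g]$ |
| input gate $a$ | rows | $[z_u-R,\ z_{ua}]$ |
| wire entering an AND gate $g$ | columns | $z_u+[-r_g-1,\ r_g+1]$ |
| first wire entering an OR gate $g$ | columns | $z_u+[-r_g+1,\ r_g+1]$ |
| second wire entering an OR gate $g$ | columns | $z_u+[-r_g-1,\ r_g-1]$ |
| anchor | columns | $z_u+[-R-1,\ -R+1]$ |
| exit (if $u$ is nonempty) | columns | $z_u+[-1,\ 1]$ |

An address of length $h$ is a *leaf*. It has only an exit, of thickness 1 and span $z_u+[-1,1]$. Rows have even heights and columns have odd heights. The *root band* is the band of the output gate at the empty address.

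**Links.** A *link* goes from a source band to a target band, and its *block* is their intersection. There are four kinds.

- *Nested links* go from a gate to each wire leaving it, from a wire to the AND gate it enters, and from an output gate to the exit at the same address. The source's span strictly contains the target's.
- *Upper links* go from a first wire to its OR gate, and from the exit at $ua$ to input gate $a$ at $u$. In decreasing order, the heights are: source high, target high, source low, target low.
- *Lower links* go from a second wire to its OR gate, and from an anchor to each input gate at its address. The order is: target high, source high, target low, source low.
- *Feedback links* go from the root band to every anchor and every leaf exit.

Call the OR gates and input gates *disjunctive*. Each has exactly two incoming links, one upper and one lower. All other bands are *conjunctive*. Each has at least one incoming link, and all its incoming links are nested or feedback links.

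**The array.** Bands with the same role and the same address length form a *bundle*. Here a role is a particular gate, a particular wire, the anchor, or the exit together with the last digit of the address. Place the bands of each bundle consecutively, in the order of their addresses. Add one padding bundle in each direction to obtain a square whose side $m$ is a power of two. There are $O(K^7)$ bundles, and

$$K^h\le m=O\Big(K^7\sum_{t=0}^hM^tK^{h-t}\Big)=O(K^{h+8}).$$

A row bundle and a column bundle meet in a *sector*. Assign color 1 to high rows and low columns, and color 0 to low rows and high columns. The cells are colored as follows.

- In a sector containing a feedback link, every cell has the color of its row.
- In a *comparison sector*, one containing any other link, a cell is 1 exactly when its row is higher than its column.
- All other sectors are *blank*, and their cells are 0.

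The first two cases are disjoint, because anchors and leaf exits have their other links only to input gates.

In a comparison sector, a high line agrees in color with a cell exactly when it is the higher of the two lines through that cell. A low line agrees exactly when it is the lower. This gives three properties.

**(a)** In a nested or feedback block, every cell agrees with its source line. Each target line sees both colors on each source pair.

**(b)** In an upper block, high source lines agree with all their cells. A high target line disagrees exactly where it crosses high source lines, so it sees both colors on each source pair. Low target lines agree with all their cells.

**(c)** In a lower block, (b) holds with "high" and "low" interchanged.

Let $J_u$ be the smallest interval containing the spans at $u$ and all its extensions. For addresses of equal length these intervals are disjoint and increase in lexicographic order. So a band running through a comparison sector meets first some bands entirely below it, then at most one linked band, and then bands entirely above it. Hence:

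**(d)** Apart from at most one link block, the part of a band inside a comparison sector is a union of at most two monochromatic rectangles.

**The satisfiable case.** Let $C$ accept $S$, with $|S|\le K^{1/h}$. There are $O(K)$ addresses with all digits in $S$. At these addresses, call the following bands *active*: the exit, the gates that are true under $S$, and the wires leaving those gates. There are $O(K^8)$ active bands.

Erase every blank sector. For each active band, erase the rectangles given by (d). This uses $O(K^{15})$ rectangles, and leaves each active band with cells only in link blocks. For each active leaf exit, erase the part of its high column inside its outgoing block, which is monochromatic by (b).

Process the other active bands in evaluation order, from the leaves to the root. For each we erase, as whole lines, either all its high lines or all its low lines. We choose the high lines if it is the source of an upper link, and the low lines if it is the source of a lower link.

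- Suppose the band is conjunctive. All its sources have been processed, so each has lost all lines of one color. By (a), each incoming block is now monochromatic, and we erase it. By (a)–(c), the chosen lines agree with their cells in the outgoing blocks, so we can erase them.
- Suppose the band is disjunctive. One of its sources is active. If it is the upper source, the high source lines are gone from that block. By (a)–(c), the band's high lines agree with all their remaining cells, and we erase them. If it is the lower source, we erase the low lines instead.

Eventually the root band loses all lines of one color. Every feedback sector is then monochromatic, and we erase it.

All remaining cells lie in comparison sectors. Erase the remaining lines in decreasing order of height. When a row is reached its remaining cells are all 1, and when a column is reached they are all 0. This proves the first claim.

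**The unsatisfiable case.** Let $H$ have fewer than $K^h/4$ non-strips. A pair of lines is *split* if the corresponding side of some non-strip of $H$ contains exactly one of them. Each rectangle splits at most four pairs, so fewer than $K^h$ pairs are split.

Call an address $u$ *lost* if one of its bands has all its pairs split, or if at least $K$ of the addresses $ua$ are lost. By induction, a lost address and its extensions together have at least $K^{h-|u|}$ split pairs. So the empty address is not lost.

We define a family $\mathcal W$ of bands. It contains the exits of all leaves that are not lost. At every other address $u$ that is not lost, evaluate $C$ on the set $\{a:ua\text{ is lost}\}$. This set has size less than $K$, so the output is false. Put into $\mathcal W$ the anchor at $u$, the exit if there is one, the false gates, and the wires leaving false gates.

The root band belongs to $\mathcal W$. It follows that every conjunctive band in $\mathcal W$ has a source in $\mathcal W$. Every disjunctive band in $\mathcal W$ has both its sources there.

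Choose an unsplit pair in each band of $\mathcal W$. For each link between two of these bands, take the $2\times2$ square where the chosen pairs cross. Let $W$ be the union of the squares. By (a)–(c), every square contains both colors, and every chosen line contains cells of $W$ of both colors.

A strip that meets $W$ contains a whole chosen line. A non-strip of $H$ that meets $W$ contains a whole square. Lemma 1 now applies. □

**Proof of Theorem 3:** Repeat the array of Lemma 3 $m$ times in each direction, so that $n=m^2$.

If $\varphi$ is satisfiable, each line lifts to $m$ rectangles and each other rectangle to at most $m^2$. The total is $O(K^{15}m^2)=O(n^{1+8/h})$. Splitting the rectangles into dyadic ones costs a factor $O(\log^2n)$.

Suppose that $\varphi$ is unsatisfiable. A rectangle meets at most four tiles in a non-strip, namely those containing its corners. If a histogram has fewer than $K^hm^2/16$ rectangles, some tile therefore sees fewer than $K^h/4$ non-strips, and the histogram confuses that tile. Finally, $K^hm^2=\Omega(n^{3/2-4/h})$. Taking $h>8/\delta$ completes the proof. □

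### 4.2 Lower Bound in Higher Dimensions

Here a point of the array encodes several gates of the tree at once. Each gate carries a symbol, and the highest symbol determines the color. A gate whose symbol is not the highest must be accompanied by a purported reason why it is false. This allows true gates to be erased one after another. For false gates, a box that restricts few coordinates always leaves room to supply reasons and a new highest symbol.

**Proof of Theorem 4:** Let $h=\lfloor\sqrt{d/12}\rfloor$. We use $6h^2$ coordinates called *heads* and $6h^2$ *digit coordinates*. The array does not depend on any other coordinates. We first define one tile.

**Symbols.** We use a finite tournament $(\Sigma,\succ)$. Each symbol $\sigma$ has a *payload*, which consists of

- a bit $b(\sigma)$;
- for every head $x$, an ordered pair of heads $\pi_\sigma(x)$ and a digit coordinate $\iota_\sigma(x)$.

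We require that for every payload and every set of at most $12h^3$ symbols, some symbol with that payload beats the whole set. A random tournament with sufficiently many symbols of each payload has this property, by the union bound, as in [Erd63]. The tournament depends only on $h$, so it has constant size.

**Points.** A digit coordinate holds a pair $(a,\Lambda)$, with a *digit* $a\in[M]$ and a set $\Lambda\subseteq\Sigma$. Its values are ordered so that those with the same digit form an interval.

A head holds a symbol and a *node*. A node is a pair $(g,\tau)$, where $g$ is a gate of $C$ and $\tau$ is a sequence of at most $h$ digit coordinates. If $|\tau|=h$, then $g$ must be the output gate $o$, and the node is a *leaf*. The *root* is the node with gate $o$ and the empty sequence. At a given point, the *address* of a node is the sequence of digits held by the coordinates in $\tau$.

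A *reason* for a non-leaf node $(g,\tau)$ is a pair of nodes of the following form.

- If $g=g_1\vee g_2$, it is the pair $(g_1,\tau),(g_2,\tau)$.
- If $g=g_1\wedge g_2$, it is two copies of $(g_1,\tau)$ or two copies of $(g_2,\tau)$.
- If $g$ is input $a$, it is two copies of $(o,\tau y)$, where $y$ is any digit coordinate holding the digit $a$.

A point is *valid* if it obeys three rules.

1. The first head holds the root.
2. No three symbols that occur in its heads or in its sets $\Lambda$ form a directed cycle. Thus these symbols are linearly ordered.
3. Suppose that head $x$ has symbol $\sigma$, and some head has a symbol $\sigma'\succ\sigma$. If $x$ holds a non-leaf, then the heads $\pi_{\sigma'}(x)$ hold a reason for it. If $x$ holds a leaf $(o,\tau)$, then the coordinate $\iota_{\sigma'}(x)$ occurs in $\tau$ and its set contains $\sigma'$.

An invalid point has color 0. A valid point has color $b(\sigma)$, where $\sigma$ is the highest symbol in its heads.

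Repeat the tile $K$ times along each head, and $s=\lceil K^{1/h}\rceil$ times along each digit coordinate. Every side of the resulting array $P$ has length $O(K^8)$, so $P$ has polynomial size. We may equalize the sides by duplicating last layers, which affects neither case of the theorem.

Any set $U\subseteq[M]^h$ assigns truth values to the tree of circuits, with the addresses in $U$ as its true leaves. So each node at a point is true or false under $U$, according to its gate and address. Every reason for a true node contains a true node that comes earlier in evaluation order. Every false non-leaf has a reason consisting of false nodes, provided we may write one digit in an unused coordinate.

**The satisfiable case.** Let $C$ accept $S$, with $|S|\le K^{1/h}$, and take $U=S^h$. The root is true. True nodes have all their digits in $S$, so they have $O(K)$ possible addresses.

Every violation of a rule is witnessed by the values of at most five coordinates. We can therefore erase all invalid points of $P$ with $O(K^{40})$ boxes. We then process the true pairs of a gate and an address in evaluation order. For each pair, we erase all points at which some head holds a node with that gate and address.

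Consider first a leaf. Go through all choices of the head $x$, its symbol $\sigma$, the sequence $\tau$, and the sets held in the coordinates of $\tau$. With the address, each consistent choice defines a box of the tile. Skip the box if it has no valid point. Otherwise the symbols in these sets are linearly ordered, and by rule 3 they include every head symbol above $\sigma$ at any valid point of the box.

Go through those symbols $\sigma'\succ\sigma$ from highest to lowest. For every head, and every value of it with symbol $\sigma'$, erase the sub-box that fixes this value. Its remaining points have highest head symbol $\sigma'$, so they have one color. Afterwards all remaining points of the original box have highest head symbol $\sigma$, and we erase that box too.

For a non-leaf, go through all choices of $x$, $\sigma$ and $\tau$. Fixing the value of $x$ and the digits in $\tau$ defines a box. A valid point of this box with a head symbol above $\sigma$ contains a reason for the node. It therefore contains an earlier true node and has already been erased. So the remaining points all have color $b(\sigma)$, and we erase the box.

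By rule 1, nothing remains once the root has been processed. These steps use $O(K^{15})$ boxes of the tile. Each restricts at most two heads and $h$ digit coordinates, so it lifts to at most $K^2s^h=O(K^3)$ boxes. Thus, for large $K$, the array $P$ is a priority $k$-histogram with $k=K^{41}$.

**The unsatisfiable case.** Let $H$ have at most $K^{h-1}$ boxes. Choose a tile uniformly at random. A given box has an endpoint in the tile's range along a head with probability at most $2/K$, and along a digit coordinate with probability at most $2/s$. These events are independent across coordinates. So the probability that the box restricts at least $h$ heads, or at least $h^2$ digit coordinates, is $O(K^{-h}+s^{-h^2})=O(K^{-h})$.

For large $K$ we can thus fix a tile in which every box restricts fewer than $h$ heads and fewer than $h^2$ digit coordinates. From now on, intersect all boxes with this tile and discard the empty ones.

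The *end digits* of a box are the digits at the endpoints of its sides in the digit coordinates. A box has at most $12h^2$ end digits. Let $U$ consist of the addresses of length $h$ whose digits are all end digits of a single box. Then $|U|\le(12h^2)^hK^{h-1}<K^h$. By Lemma 2 and induction on the tree, the root can be true only if at least $K^h$ leaves are true. So the root is false under $U$.

Let $W$ be the set of valid points at which every head holds a false node and every set $\Lambda$ has size at most $h$. It contains both colors: put the root and one common symbol in every head, and leave all sets empty.

Let $B$ be a box of $H$ and let $z\in B\cap W$. By Lemma 1, it suffices to construct $z'\in B\cap W$ of the opposite color.

Let $X$ be the set of heads restricted by $B$, and let $\Sigma_X$ be their symbols at $z$. Both sets have size less than $h$. Call a head *kept* if it lies in $X$, or if it belongs to $\pi_{\sigma'}(x)$ for a non-leaf $x\in X$ and a symbol $\sigma'\in\Sigma_X$ above that of $x$. There are at most $h+2h^2$ kept heads. Their nodes use at most $2h^2$ digit coordinates, since each reason adds at most one coordinate to the sequence of a node in $X$.

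Change $z$ as follows, where $\sigma^*$ is a symbol to be specified.

1. For each non-leaf $x\in X$, write a reason consisting of false nodes into two new heads, avoiding the kept heads and the first head. If the reason needs a digit $a$, write $(a,\emptyset)$ into a new digit coordinate that is neither restricted by $B$ nor used by a kept node. There is room, since $(h+2h^2)+1+2h\le6h^2$ and $h^2+2h^2+h\le6h^2$.
2. For each leaf $x\in X$, the address is not in $U$. So some coordinate in its sequence holds a digit that is not an end digit of $B$. In that coordinate, replace $\Lambda$ by $(\Lambda\cap\Sigma_X)\cup\{\sigma^*\}$.
3. Write the root into every head that is neither kept nor used in step 1. Give every head outside $X$ the symbol $\sigma^*$.

At most $12h^3$ symbols occur at $z$. Choose $\sigma^*$ to beat all of them, with the following payload. Its bit is opposite to the color of $z$. For $x\in X$, its pointers $\pi_{\sigma^*}(x)$ or $\iota_{\sigma^*}(x)$ are the locations chosen in steps 1 and 2. Call the resulting point $z'$.

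The point $z'$ lies in $B$. Restricted heads are unchanged. A restricted digit coordinate changes only in step 2, and there the side of $B$ contains all values with the digit in question.

The point $z'$ is valid. Rules 1 and 2 are preserved. Rule 3 now constrains only heads in $X$, since all other heads have the highest symbol. For $\sigma'\in\Sigma_X$ it holds as it did at $z$, because the required nodes, digits and set memberships were preserved. For $\sigma'=\sigma^*$ it holds by steps 1 and 2.

All nodes at $z'$ are false and all its sets have size at most $h$. So $z'\in W$, and its color is $b(\sigma^*)$.

Hence every priority $K^{h-1}$-histogram confuses $P$. Finally, $K^{h-1}=k^{(h-1)/41}\ge k^{\sqrt d/150}$ when $d>150^2$. □
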